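# A dichotomy for approximately counting H-colorings with boundary conditions and well-separated fugacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dyer, Jerrum and Vigoda showed that if the constraint graph $H$ is dismantleable, then fugacities can be chosen, depending only on $H$ and a degree bound, so that $H$-colorings can be sampled in polynomial time. We ask for which $H$ a choice of fugacities makes the problem tractable, by any algorithm, when the input may also fix the colors of some vertices. We answer this for every connected $H$, provided the fugacities are *well separated*, meaning that any two differ by a large constant factor. The answer is a decidable condition that we call *rankability*. If $H$ is rankable, then for every degree bound there are arbitrarily well separated fugacities for which the partition function has a deterministic fully polynomial approximation scheme, even though the Glauber dynamics may be reducible. Otherwise there are $\Delta$ and $K$, depending only on $H$, such that approximation is #BIS-hard on graphs of maximum degree $\Delta$ for all fugacities separated by a factor $K$. Fugacities that are not well separated are not classified.

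## 1 Introduction

Let $G$ be an input graph, and let $H=(V_H,E_H)$ be a fixed connected constraint graph with $h$ vertices, or *colors*. We assume that $H$ has an edge, and we allow loops. An *$H$-coloring* of $G$ is a map $\sigma:V_G\to V_H$ that sends edges to edges. Given *fugacities* $\lambda(c)>0$, the weight of $\sigma$ is $\prod_v\lambda(\sigma(v))$. The *partition function* $Z$ is the sum of the weights, and the *Gibbs distribution* is proportional to them.

Dyer, Jerrum and Vigoda [9] treated the fugacities as something to be chosen. For every dismantleable $H$, in the sense of Brightwell and Winkler [3], and every degree bound, they found rapidly decreasing fugacities for which the Glauber dynamics mixes in polynomial time. Behind their theorem lies a general question: which systems of hard constraints have a tractable regime?

We study this question when the input includes a *boundary condition*, that is, when some vertices are pinned to given colors. This is the form needed for conditional sampling and for self-reducibility. It is also the form in which the question has substance. Without pinning, one looped color of very large fugacity already brings the polymer method [14] into play. With pinning, the problems of deciding whether a coloring exists are as rich as all of finite constraint satisfaction [10].

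Briceño and Pavlov [2] gave sufficient conditions for some choice of weights to have strong spatial mixing, and showed that dismantleability is not sufficient. Briceño, Bulatov, Dalmau and Larose [1] characterized when the colorings are connected under every boundary condition. Neither property is necessary for an efficient algorithm, as Example 1 below shows.

On the negative side, Cooper, Dyer and Frieze [7] proved slow mixing for fixed fugacities and large degree. For unit fugacities and unbounded degree, Galanis, Goldberg and Jerrum [12] proved that counting $H$-colorings is at least as hard to approximate as #BIS, the problem of counting independent sets in bipartite graphs [8], for every non-trivial connected $H$. Focke, Goldberg and Živný [11] classified the version with pinning for square-free $H$. Chen et al. [6] treated the case in which the input may choose arbitrary vertex weights. Our quantifiers are in a different order. The degree bound comes first, and hardness must hold for whatever well-separated fugacities are chosen afterwards.

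Our main result is a dichotomy covering all connected $H$. Roughly, $H$ is rankable if one can order a list of preferences among colors so that each can be satisfied at all vertices at once, and so that giving up one preference can help a later one only nearby. In that case there is a unique ground state, and the polymer method applies. In every other case we prove #BIS-hardness.

The hardness proof has two parts. First, expander blow-ups, of the kind that produce the phases in [7], turn any failure of rankability into a pair of coexisting phases, on graphs whose degree does not depend on the fugacities. Second, we turn these phases into a reduction. Phase gadgets go back to Sly [20], and to Goldberg and Jerrum [13], who tuned one to a first-order transition. The usual analysis [5, 20] shows that the terminals of the gadget are nearly independent given the phase. We have no such information for general $H$. Instead we join gadgets by many very weak connections, so that only one scalar statistic of each gadget matters.

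## 2 Definitions and results

If $H$ is bipartite, its two vertex classes are called *sides*. Otherwise $V_H$ is its only side. An *instance* $I$ is a graph in which each vertex is assigned a side and some vertices are pinned to colors. We write $\Omega(I)$ for the set of $H$-colorings that respect these data, and $Z$ is the sum over $\Omega(I)$. Prescribing sides is only a convenience: for a connected graph, the problems with and without sides reduce to each other by pinning one vertex and summing over its color.

Inputs to algorithms are finite simple graphs. Other instances may have loops. They are assumed to have $\Omega(I)\ne\emptyset$, and to be finite unless we say otherwise.

A *ranking* is a function $w:V_H\to[0,1]$, with smaller values preferred. Given rankings $w_1,\dots,w_k$, put $\Omega_0(I)=\Omega(I)$ and
$$\Omega_j(I)=\{\tau\in\Omega_{j-1}(I): w_j(\tau(v))\le w_j(\sigma(v))\text{ for all }\sigma\in\Omega_{j-1}(I)\text{ and all }v\}.$$
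For two colorings $\sigma,\tau$, let $D_j$ be the set of vertices $v$ with $w_j(\sigma(v))\ne w_j(\tau(v))$. We say that $\sigma$ *gains at level $j$* at $v$ if $w_j(\sigma(v))<w_j(\tau(v))$.

> The sequence $w_1,\dots,w_k$ is *unfrustrated* if $\Omega_k(I)\neq\emptyset$ for every instance $I$. It is *local* if it is unfrustrated and there is an $r$ with the following property: for all $I$, $\tau\in\Omega_k(I)$ and $\sigma\in\Omega(I)$, every vertex at which $\sigma$ gains at level $j$ is within distance $r$ of $D_1\cup\dots\cup D_{j-1}$. The graph $H$ is *rankable* if some local sequence distinguishes every pair of colors.

Call $\lambda$ *$K$-separated* if the fugacities of any two distinct colors differ by a factor of at least $K$. The terms FPRAS and AP-reduction have their usual meanings [8], and an FPTAS is a deterministic FPRAS.

**Theorem 1.** *Let $H$ be connected and rankable. For all $\Delta$ and $K$ there are $K$-separated rational fugacities for which $Z$ has an FPTAS on instances of maximum degree at most $\Delta$.*

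**Theorem 2.** *Let $H$ be connected and not rankable. There are $\Delta$ and $K$ such that, for every choice of $K$-separated rational fugacities, #BIS is AP-reducible to computing $Z$ on instances of maximum degree at most $\Delta$.*

**Theorem 3.** *It is decidable whether $H$ is rankable.*

Pinning makes the problem self-reducible, so approximate counting and approximate sampling are equivalent [16]. This gives the following.

**Corollary 4.** *Suppose #BIS has no FPRAS. Then a connected graph $H$ is rankable if and only if, for all $\Delta$ and $K$, there are $K$-separated rational fugacities whose Gibbs distribution can be approximately sampled in polynomial time on all instances of maximum degree at most $\Delta$.*

Theorem 2 makes no claim when two fugacities are within a factor $K$ of each other. In logarithmic coordinates, this excludes only a bounded neighborhood of finitely many hyperplanes. In particular, every $\lambda$ is within a factor $K^h$, coordinatewise, of a hard one.

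**Example 1.** Suppose the colors form a semilattice whose meet preserves adjacency. Then the meet of all colorings is a least coloring, so a single injective increasing ranking is local. This is close to the unique maximal configuration property of [2], but needs no mixing assumption. For instance, take the 4-cycle $a,z,b,o$ with loops on $a,b,z$, ordered by $z<a<b$ and $z<o$. If each vertex of a path has a neighbor pinned to $o$, then the path is colored entirely $a$ or entirely $b$. So the Glauber dynamics is reducible and strong spatial mixing fails, yet Theorem 1 applies.

**Example 2.** Let $H$ be a reflexive Helly graph, so that pairwise intersecting balls always have a common vertex. Rank by the (rescaled) distance to each color in turn. Pins, and the conditions created by earlier rankings, all have the form $\mathrm{dist}(\sigma(u),c)\le r$. By the Helly property, a family of such conditions can be met if and only if every two satisfy $\mathrm{dist}(c,c')\le r+r'+\mathrm{dist}(u,u')$. Conditions with the same center never conflict, so the sequence is unfrustrated. Conditions at vertices more than $h$ apart never conflict, so it is local.

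**Example 3.** Locality cannot be omitted. For $i\in\mathbb Z_3$ take looped colors $a_i,e_i$ and an unlooped color $f_i$, with edges $e_if_i$, $e_ia_i$, $f_ia_i$ and $f_ia_{i+1}$. Add a looped color $z$ adjacent to these nine, and six colors with neighborhoods $A_i=\{a_i,a_{i+1}\}$ and $C_i=\{e_i,f_i\}$. This graph is dismantleable, and a pinned neighbor can confine a vertex to $A_i$ or to $C_i$. We get an unfrustrated sequence by avoiding the last six colors, then preferring $z$, then avoiding the $f_i$, and then breaking ties.

Now take any unfrustrated sequence that distinguishes all colors. An edge $C_iC_i$ shows that the first ranking to distinguish $e_i$ from $f_i$ prefers $e_i$. For some $i$, the first ranking to distinguish $a_i$ from $a_{i+1}$ prefers $a_{i+1}$. The path $A_iC_iC_iA_i$ shows that this ranking must come strictly later. A long path $C_iA_iA_i\cdots A_i$ then violates locality, so the graph is not rankable.

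## 3 Ground states

We use the following observation throughout. If $\tau\in\Omega_j(I)$, then $\Omega_j(I)$ consists exactly of the colorings that have the same values of $w_1,\dots,w_j$ as $\tau$ at every vertex.

A *morphism* $I\to I'$ is a graph homomorphism that preserves sides and sends vertices pinned to $c$ to vertices pinned to $c$. Colorings pull back along morphisms. The next two lemmas also hold for infinite instances.

**Lemma 5.** *Let $\sigma\in\Omega(I')$. Suppose every vertex of $I'$ lies in the image of some morphism $I\to I'$ that pulls $\sigma$ back to a member of $\Omega_j(I)$. Then $\sigma\in\Omega_j(I')$.*

*Proof.* Suppose $i\le j$ and $\sigma\in\Omega_{i-1}(I')$, and let $\rho\in\Omega_{i-1}(I')$. The pullbacks of $\rho$ and $\sigma$ have the same values of $w_1,\dots,w_{i-1}$, so the pullback of $\rho$ lies in $\Omega_{i-1}(I)$. Hence $w_i\circ\sigma\le w_i\circ\rho$ on the image of the morphism. These images cover $I'$, so $\sigma\in\Omega_i(I')$. ∎

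Given colorings $\sigma,\tau$ of $I$, we may form a *quotient* by identifying vertices that have the same pair $(\sigma(v),\tau(v))$. A class is pinned if it contains a pinned vertex. Both colorings descend to the quotient, and by Lemma 5 membership in $\Omega_j$ is preserved. This use of pairs of colors follows [1, 18].

**Lemma 6.** *If $\Omega_k(J)\ne\emptyset$ for every instance $J$ with at most $h^2$ vertices, then $\Omega_k(I)\neq\emptyset$ for every instance $I$.*

*Proof.* Suppose $\Omega_{j-1}(I)\ne\emptyset$. Given $\sigma,\tau\in\Omega_{j-1}(I)$, let $J$ be the quotient in which all possible identifications are made. A member of $\Omega_j(J)$ pulls back to some $\rho\in\Omega_{j-1}(I)$ with $w_j\circ\rho\le\min(w_j\circ\sigma,w_j\circ\tau)$. By repeating this, $w_j$ can be minimized simultaneously on any finite set of vertices. Compactness gives $\Omega_j(I)\ne\emptyset$. ∎

Now let $w_1,\dots,w_k$ be local with radius $r$, and let $\delta\in(0,1]$ be a lower bound on the difference between distinct values of any ranking. Take positive numbers $\gamma_j$ with $\gamma_j\ge C\gamma_{j+1}$, where $C>1$. For $\tau\in\Omega_k(I)$ and $\sigma\in\Omega(I)$, define the *price*
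$$p(x)=\sum_{j:\,x\in D_j}\gamma_j ,$$
and let $p^-(x)$ be the same sum restricted to the levels at which $\sigma$ gains at $x$.

**Lemma 7.** *Suppose balls of radius $r$ in $I$ have at most $M$ vertices. Then $\sum_xp^-(x)\le\frac M{C-1}\sum_xp(x)$. If $C\ge1+4M/\delta$, then*
$$\sum_x\sum_j\gamma_j\big(w_j(\sigma(x))-w_j(\tau(x))\big)\ge\frac\delta2\sum_xp(x).$$

*Proof.* By locality there are at most $M\sum_{i<j}|D_i|$ gains at level $j$. Since $\sum_{j>i}\gamma_j\le\gamma_i/(C-1)$, the first claim follows. For the second, the inner sum is at least $\delta p(x)-2p^-(x)$. ∎

## 4 Proof of Theorem 1

Fix a local sequence that distinguishes all colors. Then $\Omega_k(I)$ has a single member, the *ground state*.

We first find the ground state in polynomial time by arc consistency (see [10]). We may assume that the input $I$ is connected. Give each vertex $u$ the list $L(u)$ of colors allowed by its side and its pin. To *propagate*, repeatedly delete from $L(u)$ any color that has no neighbor in $L(u')$ for some neighbor $u'$ of $u$. The algorithm propagates once. Then, for $j=1,\dots,k$, it keeps only the $w_j$-minimal colors of each list and propagates again.

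Let $T$ be the universal covering tree of $I$. After any propagation, $L(u)$ is exactly the set of colors taken at a lift of $u$ by the list colorings of $T$. If the first propagation empties a list, then $Z=0$. Otherwise $\Omega_j(T)\ne\emptyset$ for all $j$, by Lemma 6. By induction, the list colorings of $T$ after round $j$ are exactly the members of $\Omega_j(T)$. So the final lists are singletons, and they define a coloring $\tau$ of $I$. Lemma 5, applied to $T\to I$, shows that $\tau$ is the ground state.

Next, choose the $\gamma_j$ to satisfy Lemma 7 for degree $\Delta$, and put $\lambda(c)=\exp(-\sum_j\gamma_jw_j(c))$. The choices can be made so that $\lambda$ is rational. If $\gamma_k$ is large, then $\lambda$ is $K$-separated.

Define a *polymer* to be a coloring that differs from $\tau$ exactly on a non-empty connected set $U$. Its weight is its Gibbs weight divided by that of $\tau$, which by Lemma 7 is at most $e^{-\delta\gamma_k|U|/2}$. Two polymers are *compatible* if their sets are disjoint and not adjacent. Colorings correspond bijectively to sets of pairwise compatible polymers. So $Z$ is the weight of $\tau$ times the polymer partition function, which sums the product of the weights over all such sets.

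We use the following standard result [14, 15, 17]. For all $\Delta$ and $h$ there is an $\varepsilon_0>0$ such that the polymer partition function has an FPTAS on graphs of maximum degree $\Delta$, provided that the polymers on a set $U$ number at most $h^{|U|}$, can be listed with their weights in time $e^{O(|U|)}$, and have weights at most $\varepsilon_0^{|U|}$. Taking $\gamma_k$ large completes the proof. ∎

## 5 Phase coexistence

We say that positive real fugacities $\lambda$ have *coexistence at degree $\Delta$* if there are $c>0$ and an algorithm with the following properties.

- Given $N$, it lists in time polynomial in $N$ some simple instances of maximum degree at most $\Delta$, each with $\Theta(N)$ vertices.
- For all large $N$, one listed instance contains a set $U$ of at least $cN$ vertices, all on one side, such that for some $X\subseteq V_H$ the fraction of $U$ with colors in $X$ has variance at least $c$ in the Gibbs distribution.

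**Proposition 8.** *If $H$ is not rankable, there is a $\Delta_0$ such that every $\Delta_0$-separated $\lambda$ has coexistence at degree $\Delta_0$.*

The proof occupies this section. Suppose the proposition is false. For each $\Delta$, choose a $\Delta$-separated $\lambda$ without coexistence at degree $\Delta$. We let $\Delta\to\infty$ along a subsequence, and $o(\cdot)$ refers to this limit.

### 5.1 Scales

Order the colors by decreasing fugacity, and consider the gaps between consecutive values of $-\log\lambda$. They all tend to infinity. We may assume that the order is fixed and that the ratio of any two gaps converges in $[0,\infty]$.

Group together the gaps whose ratios have finite non-zero limits, and number the groups $1,\dots,k$ from largest to smallest. Let $\gamma_j$ be the sum of group $j$, and let $\gamma_jw_j(c)$ be the sum of its gaps that precede $c$. After rescaling $\lambda$, we have
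$$\lambda(c)=e^{-E(c)},\qquad E(c)=\sum_j\gamma_jw_j(c),\qquad \gamma_{j+1}=o(\gamma_j),\qquad\gamma_k\to\infty .$$
The rankings vary with $\Delta$, but the weak orders they induce do not. Their distinct values differ by at least a fixed $\delta\in(0,1]$. For a coloring, write $E(\sigma)=\sum_xE(\sigma(x))$.

These rankings distinguish all colors, so there is a least $t$ for which $w_1,\dots,w_t$ is not local. From now on, $p$ and $p^-$ refer to the local sequence $w_1,\dots,w_{t-1}$. (If $t=1$ they vanish, and we read $\gamma_0=\infty$.)

Consider an $n$-vertex instance whose degree is bounded independently of $\Delta$. Let $\tau\in\Omega_{t-1}$, let $\sigma\in\Omega$, and put $e(x)=E(\sigma(x))-E(\tau(x))$. For large $\Delta$ we have
$$-2p^-(x)-2\gamma_t\le e(x)\le p(x)+2\gamma_t, \tag{1}$$
and Lemma 7 gives
$$\sum_xp^-(x)=o(1)\sum_xp(x),\qquad E(\sigma)-E(\tau)\ge\frac\delta2\sum_xp(x)-2\gamma_tn. \tag{2}$$
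Also, if two colors have different values of $w_t$, then their values of $E$ differ by at least $\delta\gamma_t/2$.

### 5.2 Blow-ups

Let $\Gamma_m=\mathrm{SL}_3(\mathbb Z/2^m)$ and $q=2^8$, so that $\Gamma_{m+1}\to\Gamma_m$ is $q$-to-one. With respect to a fixed finite generating set of $\mathrm{SL}_3(\mathbb Z)$, the Cayley graphs of these groups form an expander family [19]. Taking words of bounded length, we obtain for each $\theta\in(0,1/h)$ a finite symmetric set $\Sigma\subset \mathrm{SL}_3(\mathbb Z)\setminus\{1\}$ with the following property. For all large $m$, any two subsets of $\Gamma_m$ of density greater than $\theta$ contain elements $x$ and $y$, respectively, with $x^{-1}y\in\Sigma$.

A *depth function* on an instance $I$ is a map $d$ to the non-negative integers that changes by at most 1 along each edge. For large $m$, the *blow-up* $B$ of $(I,d)$ is defined as follows.

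- Each vertex $u$ is replaced by a *fiber* $\Gamma_{m-d(u)}$, whose vertices inherit the side and pin of $u$.
- If $u$ and $u'$ are adjacent, then $x$ above $u$ is joined to $y$ above $u'$ when $x^{-1}y\in\Sigma$ in the smaller of the two groups.

The blow-up has no loops, and degrees increase by a factor of at most $q|\Sigma|$. The fiber above $u$ has $Nq^{-d(u)}$ vertices, where $N=|\Gamma_m|$. A coloring $\rho$ of $I$ lifts to a coloring $\hat\rho$ of $B$.

Given a coloring of $B$, call a color *popular at $u$* if it occupies more than a fraction $\theta$ of the fiber. By the property of $\Sigma$, choosing any popular color at each vertex gives a coloring of $I$.

If $\Omega_j(B)\ne\emptyset$, then $\Omega_j(I)$ is non-empty and its members lift to $\Omega_j(B)$. Indeed, $\Gamma_m$ acts on $B$ by left multiplication, transitively on each fiber. So a member of $\Omega_j(B)$ has constant values of $w_1,\dots,w_j$ on each fiber. A choice $\rho$ of popular colors therefore has $\hat\rho\in\Omega_j(B)$, and $\rho\in\Omega_j(I)$ by Lemma 5. It follows that a failure of either condition, being unfrustrated or being local, is witnessed by loopless instances.

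Now let $v$ be an unpinned, unlooped vertex of depth 0, and let $0\le s\le QN$ for an integer constant $Q$. Form $B_s$ by adding $s$ *shadows* of the vertices above $v$, taking those vertices in rotation. A shadow has the same neighbors as its original, and is counted in the fiber above $v$. By Lemma 5, members of $\Omega_{t-1}(I)$ lift to $\Omega_{t-1}(B_s)$.

In $B_s$, a color is popular at $v$ if, for more than $\theta N$ originals, it appears on the original or on one of its shadows. Since $v$ has no loop, any choice of popular colors is still a coloring of $I$.

**Lemma 9.** *Given $C_0$ and $Q$, there is a $\theta$ for which the following holds for all large $\Delta$. Let $I$ have maximum degree at most $C_0$, let $\sum_uq^{-d(u)}\le C_0$, let $\tau\in\Omega_{t-1}(I)$, and let $m$ be large. With probability at least $1-e^{-N}$, a Gibbs sample $\sigma$ on $B_s$ determines a coloring $\rho\in\Omega(I)$ such that:*

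1. *$E(\hat\rho)<E_{\min}+\gamma_tN$, where $E_{\min}$ is the minimum of $E$ on $\Omega(B_s)$;*
2. *at each vertex $u$ of depth 0, $\rho$ and $\tau$ have the same values of $w_1,\dots,w_{t-1}$;*
3. *for each such $u$, at least $3N/4$ of the originals above $u$ satisfy $w_t(\sigma(x))=w_t(\rho(u))$.*

*Proof.* The instance $B_s$ has $n$ vertices, where $N\le n\le(C_0+Q)N$. Put $\eta=h\theta(Q+1)$, and choose $\theta$ so that $7\eta(C_0+Q)\le\delta/16$. The degree of $B_s$ is then bounded independently of $\Delta$.

There are at most $h^n$ colorings, so with probability at least $1-e^{-n}$ we have
$$E(\sigma)\le E_{\min}+n(1+\log h)=E_{\min}+o(\gamma_t)n .$$
Assume this, and define $e,p,p^-$ by comparing $\sigma$ with $\hat\tau$. By (2), $\sum p=O(\gamma_tn)$ and $\sum p^-=o(\gamma_t)n$. Put $\tilde e(x)=\max(e(x)+2\gamma_t,0)$. By (1),
$$\sum_x\tilde e(x)\le E(\sigma)-E(\hat\tau)+2\gamma_tn+o(\gamma_t)n\le3\gamma_tn. \tag{3}$$

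Let $\rho(u)$ be the popular color at $u$ that minimizes $E$. Call a vertex *exceptional* if its color is not popular. At most a fraction $\eta$ of any fiber is exceptional. Let $Y$ be the sum of $E(\sigma(x))-E(\hat\rho(x))$ over the non-exceptional vertices. Every term of $Y$ is non-negative.

Put $a_u=E(\rho(u))-E(\tau(u))+2\gamma_t$. Each non-exceptional $x$ above $u$ has $\tilde e(x)\ge\max(a_u,0)$. So the sum of $a_u$ over all exceptional vertices is at most $2\eta\sum\tilde e$, and
$$E(\hat\rho)-E(\hat\tau)+2\gamma_tn+Y\le(1+2\eta)\sum_x\tilde e(x).$$
Together with (3), this gives
$$E(\hat\rho)+Y\le E_{\min}+7\eta\gamma_tn\le E_{\min}+\delta\gamma_tN/16 .$$

This proves part 1. By (2), the total price of $\hat\rho$ is then $O(\gamma_tN)$, which is less than $\gamma_{t-1}N$. This proves part 2.

Finally, $Y\le\delta\gamma_tN/16$. So at most $N/8$ non-exceptional vertices have a value of $w_t$ different from that of $\hat\rho$. There are at most $\eta n\le N/8$ exceptional vertices, and part 3 follows. ∎

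### 5.3 Finding a tipping point

We now find $(I,d)$, with $C_0$ and $Q$ independent of $\Delta$, together with a vertex $v$ and a set $X$ defined by a threshold on $w_t$. They will satisfy the following, where $\rho$ is the coloring from Lemma 9.

> $(\ast)$ For $s=0$, we have $\rho(v)\notin X$ with probability at least $1/(2C_0)$. For $s=QN$, we have $\rho(v)\in X$ whenever $\rho$ exists.

**Case 1: $w_1,\dots,w_t$ is frustrated.** Take a fixed loopless $I$ with $\Omega_t(I)=\emptyset$. Put $d\equiv0$, and let $C_0$ be the number of vertices. By Lemma 9, $\rho\in\Omega_{t-1}(I)$.

Let $\mu_u$ be the minimum of $w_t$ at $u$ over $\Omega_{t-1}(I)$. Every member of $\Omega_{t-1}(I)$ exceeds this minimum at some vertex. So for $s=0$ there is a vertex $v$, necessarily unpinned, such that $w_t(\rho(v))>\mu_v$ with probability at least $1/(2C_0)$. Let $X=\{c:w_t(c)\le\mu_v\}$.

Suppose $s=QN$ and $\rho(v)\notin X$. Replacing $\rho$ by a member of $\Omega_{t-1}(I)$ that attains $\mu_v$ lowers $E(\hat\rho)$ by at least $(Q\delta/2-2C_0)\gamma_tN$. For large $Q$ this contradicts Lemma 9.

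**Case 2: $w_1,\dots,w_t$ is unfrustrated but not local.** Here $t\ge2$. A *ladder* is an instance with a depth function that has one vertex of depth 0, an unlooped *root* $v$, and at most $h^2$ vertices of each other depth. Every ladder satisfies the hypotheses of Lemma 9 with $C_0=3h^2$.

Take $\tau\in\Omega_t$. The *price of a ladder* is the minimum of $\sum_uq^{-d(u)}p(u)$ over the colorings $\sigma$ that gain at level $t$ at the root. This does not depend on the choice of $\tau$. Such a $\sigma$ is not in $\Omega_{t-1}$, so a ladder of depth at most 1 has price at least $\gamma_{t-1}/q$.

For every $r$ there are a loopless instance, colorings $\sigma$ and $\tau\in\Omega_t$, and a gain at level $t$ at a vertex $v$, such that $p=0$ within distance $r$ of $v$. Identify the vertices that have the same triple
$$\big(\sigma(u),\ \tau(u),\ \min(\mathrm{dist}(u,v),r)\big).$$
The result is a ladder, and $\tau$ remains in $\Omega_t$ by Lemma 5. Its price is at most $h^2k\gamma_1q^{-r}$. So for each $\Delta$ there are ladders of arbitrarily small price.

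Let $A=(4C_0+2)/\delta$. Among the ladders of price at most $A\gamma_t$, choose one of least depth $r$, and a coloring $\sigma$ attaining its price. For large $\Delta$ we have $r\ge2$. Identify the vertices that have the same triple $(\sigma(u),\tau(u),\min(d(u),r-1))$. This multiplies the price of $\sigma$ by at most $q$. By the minimality of $r$, the resulting ladder $I$ has price in the interval $(A\gamma_t,\,qA\gamma_t]$.

Let $X=\{c:w_t(c)<w_t(\tau(v))\}$. If $s=0$ and $\rho(v)\in X$, then (2) gives
$$E(\hat\rho)-E(\hat\tau)\ge(\delta A/2-2C_0)\gamma_tN=\gamma_tN,$$
contrary to Lemma 9.

Now let $s=QN$, and let $\sigma$ attain the price of $I$. That price is less than $\gamma_{t-1}$, so $p(v)=0$, and each shadow has $e\le-\delta\gamma_t/2$. Applying (1) to the originals,
$$E(\hat\sigma)-E(\hat\tau)\le(qA+2C_0-Q\delta/2)\gamma_tN .$$
Suppose $\rho(v)\notin X$. By part 2 of Lemma 9, each shadow contributes at least $-o(\gamma_t)$ to $E(\hat\rho)-E(\hat\tau)$. Applying (2) to the originals,
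$$E(\hat\rho)-E(\hat\tau)\ge-(2C_0+1)\gamma_tN .$$
If $Q\delta/2>qA+4C_0+2$, these two bounds contradict part 1 of Lemma 9. This proves $(\ast)$ in both cases.

**Conclusion.** Fix a large $\Delta$, and let $\phi$ be the fraction of the originals above $v$ that have colors in $X$. For every $s$, Lemma 9 gives $\phi\le1/4$ or $\phi\ge3/4$, except with probability $e^{-N}$. By $(\ast)$, the probability of $\phi\le1/4$ is at least $1/(2C_0)$ when $s=0$, and at most $e^{-N}$ when $s=QN$.

Adding a shadow multiplies the weight of each coloring of the originals by a factor between $\min_c\lambda(c)$ and $\sum_c\lambda(c)$. So it changes this probability by at most a constant factor, depending on $\lambda$. At the first $s$ for which the probability is at most $1/2$, both $\phi\le1/4$ and $\phi\ge3/4$ have probability bounded away from zero, independently of $N$.

The instances $B_s$, for all choices of $v$ and $s$, can be listed in polynomial time. The available values of $N$ form a geometric progression. The degrees are bounded independently of $\Delta$, and so are at most $\Delta$ when $\Delta$ is large. Hence $\lambda$ has coexistence at degree $\Delta$, a contradiction. This proves Proposition 8. ∎

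## 6 Proof of Theorem 2

Two colors are *twins* if they have the same neighborhood. Let $H'$ keep one color from each twin class, with the total fugacity of the class. This preserves partition functions, up to a known factor for the pinned vertices, and it turns $hK$-separated fugacities into $K$-separated ones.

If $H'$ is rankable then so is $H$. To see this, extend the rankings to be constant on twin classes, and append an injective ranking. The last ranking picks the best twin at each unpinned vertex, and a gain at its level can occur only at a vertex whose twin class has changed.

We may therefore assume that $H$ has no twins. Take $\Delta_0$ from Proposition 8, put $K=\Delta_0^{2h^2+1}$, and fix a $K$-separated rational $\lambda$. Gadget sizes and implied constants below may depend on $\lambda$, but degrees will depend only on $H$.

### 6.1 Gadgets and wires

A *gadget* is an instance with one or two unpinned *terminals* on a common side $V$. Its weight function gives, for each coloring of the terminals, the total weight of the extensions, omitting the terminals' own fugacities. Write $\Lambda=\mathrm{diag}(\lambda)$.

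**Lemma 10.** *On each side there is a two-terminal gadget whose matrix $\Theta$ is invertible and has positive entries. There is also a one-terminal gadget whose weight function $f$ is positive and injective. Their degrees are bounded in terms of $h$.*

*Proof.* Let $\mathsf A$ be the adjacency matrix of $H$, and put $S=\Lambda^{1/2}\mathsf A\Lambda^{1/2}$. A path with $2h$ edges has a positive matrix on $V\times V$, namely the Gram matrix of the vectors $S^h\Lambda^{-1/2}e_a$. Since $S^h$ and $S$ have the same kernel and there are no twins, no two of these vectors are parallel. Their $h$-th tensor powers are therefore linearly independent. So $h$ such paths in parallel give an invertible matrix $\Theta$.

Pinning one terminal realizes any column of $\Theta$. List the colors of $V$ as $c_0,c_1,\dots$, and put $f=\prod_i\Theta(\cdot,c_i)^{y^i}$. For $a\ne b$, the quantity $\log f(a)-\log f(b)$ is a non-zero polynomial in $y$ of degree less than $h$. So some positive integer $y\le h^3$ makes $f$ injective. ∎

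Suppose a gadget has a symmetric, positive semidefinite matrix $F$ with positive entries, and that the second largest eigenvalue of $F\Lambda$ is positive and simple. Let $u_1>0$ and $u_2$ be the top two eigenvectors of $F\Lambda$, orthonormal with respect to $\Lambda$. Put $\varphi=u_1$ and $\psi=u_2/u_1$. Then $\ell$ copies of the gadget in series have the matrix
$$\kappa^\ell\,\varphi(a)\varphi(b)\big(1+\xi^\ell\psi(a)\psi(b)+O(\zeta^\ell)\big),\qquad0<\zeta<\xi<1 . \tag{4}$$
We call this family a *wire*, and $\psi$ its *direction*. By orthogonality, $\psi$ takes both signs.

A long wire with its far end pinned has weight function proportional to $\varphi$, up to an exponentially small error. We call it an *idle wire*, and treat its weight function as exactly $\varphi$. In the reduction, idle wires have polynomial length and the error is negligible.

### 6.2 A wire that detects the phases

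Let $\mathcal W$ be a finite set of wires. To attach a *port* to a vertex, join it to a new vertex, the port, by the gadget $\Theta$. Then attach to the port one idle copy of each wire of $\mathcal W$ on that side. The port has effective fugacities $\tilde\lambda=\lambda\prod\varphi$, and it multiplies the fugacities of the original vertex by $g=\Theta\tilde\lambda>0$.

For some $s\in\{1,\dots,h^2\}$, the fugacities $\lambda g^s$ are $\Delta_0$-separated. Indeed, fix two colors, and let $x$ and $y$ be the logarithms of their ratios under $\lambda$ and $g$. If $|x+sy|<\log\Delta_0$ for two values of $s$, then $|y|<2\log\Delta_0$, and hence $|x|<\log K$. So each pair of colors excludes at most one value of $s$.

Apply Proposition 8 to $\lambda g^s$, and attach $s$ ports to every vertex of each listed instance. We call the results *equipped instances*. Under the fugacities $\lambda$, the original vertices of an equipped instance follow the Gibbs distribution for $\lambda g^s$.

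We say that $\mathcal W$ *detects* if there is a $c>0$ such that, for all large $N$, some equipped instance has a port $y$, a color $b$, a wire of $\mathcal W$ with direction $\psi$, and at least $cN$ ports $x$ on the side of that wire, with
$$\big|\mathrm{Cov}\big(\psi(\sigma(x)),\,\mathbf 1[\sigma(y)=b]\big)\big|\ge c .$$

**Lemma 11.** *Some set of at most $h$ wires detects, and its equipped instances have degree bounded in terms of $H$ alone.*

*Proof.* Start with $\mathcal W=\emptyset$. We show that if $\mathcal W$ does not detect, then on some side there is a wire whose direction lies outside the span $W$ of the constants and the existing directions. We add this wire to $\mathcal W$. By counting dimensions, this can happen at most $h$ times.

Given the colors of the original vertices, the ports are independent. A port attached to a vertex of color $a$ has color $b$ with probability $R(a,b)\propto\Theta(a,b)\tilde\lambda(b)$. The matrix $R$ is positive and invertible.

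Take $U$ and $X$ from the definition of coexistence, and put $\chi=R^{-1}\mathbf 1_X$. For ports $x,y$ attached to distinct vertices, the covariance of $\chi(\sigma(x))$ and $\chi(\sigma(y))$ equals that of $\mathbf 1_X$ at those vertices. It is therefore bounded away from zero for a constant fraction of the pairs of ports attached to $U$.

Since $\mathcal W$ does not detect, we can choose such a pair $x,y$ for a sequence of values $N\to\infty$, so that all the covariances in the definition of detection tend to zero. Along a subsequence, the side $V$ is fixed and the joint law of $(\sigma(x),\sigma(y))$ converges to a matrix $P$. This matrix has positive entries and rank $r\ge2$. Moreover, for every $\psi\in W$ there is a constant $e$ with
$$\sum_a(\psi(a)-e)P(a,b)=0\qquad\text{for all }b. \tag{5}$$

Make $x$ and $y$ terminals, remove their idle wires, and let the other idle wires be long. We obtain gadgets whose matrices, after scaling, converge to $F=\tilde\Lambda^{-1}P\tilde\Lambda^{-1}$, where $\tilde\Lambda=\mathrm{diag}(\tilde\lambda)$. Glue two copies at $y$, and attach $\nu$ copies of the gadget $f$ there. The limiting matrix is now
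$$F_\nu=F\Lambda\,\mathrm{diag}(f)^\nu F^{\mathsf T}.$$

We claim that the $r$ non-zero eigenvalues of $F_\nu\Lambda$ are distinct for some $\nu$ bounded in terms of $h$. The matrix $F_\nu\Lambda$ is similar to $\sum_bf(b)^\nu v_bv_b^{\mathsf T}$ for fixed vectors $v_b$. Choose a basis of their span greedily in decreasing order of $f$, and let $f_1>\dots>f_r$ be the values of $f$ on this basis. By the Cauchy–Binet formula, the $i$-th elementary symmetric function of the eigenvalues has order $(f_1\cdots f_i)^\nu$ as $\nu\to\infty$. So the $i$-th eigenvalue has order $f_i^\nu$, and the eigenvalues are distinct for large $\nu$.

The discriminant of these eigenvalues is a polynomial of degree at most $h^2$ in the numbers $f(b)^\nu$. As a function of $\nu$, it is thus a non-zero combination of at most $\nu_0(h)$ exponentials. By the Vandermonde determinant, it cannot vanish at all of $1,\dots,\nu_0(h)$. This proves the claim.

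For this $\nu$, the top two eigenvectors $u_1,u_2$ of $F_\nu\Lambda$ lie in the column space of $F$. So $\tilde\Lambda u_1$ and $\tilde\Lambda u_2$ lie in the column space of $P$. If $\psi=u_2/u_1$ belonged to $W$, then (5) would give
$$\sum_a(\psi(a)-e)\tilde\lambda(a)u_1(a)=0,\qquad\sum_a(\psi(a)-e)\psi(a)\tilde\lambda(a)u_1(a)=0 .$$
Hence $\sum_a(\psi(a)-e)^2\tilde\lambda(a)u_1(a)=0$, and $\psi$ would be constant. This is impossible, so $\psi\notin W$.

Simple eigenvectors depend continuously on the matrix. So a finite gadget far enough along the sequence also defines a wire with direction outside $W$. Its terminals have degree $h$. At every stage, each vertex carries a number of gadgets bounded in terms of $h$, in addition to at most $\Delta_0$ original edges. ∎

From now on we have an oracle that approximates $Z$ at this degree bound. By pinning vertices one at a time, it also gives an approximate sampler [16].

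Given $N$, estimate all the covariances in the definition of detection by sampling. With high probability we find an equipped instance, a wire, and a set $U$ of $\Omega(N)$ ports whose covariances with one indicator $\mathbf 1[\sigma(y)=b]$ have a common sign and are bounded away from zero. We call this instance the *module*. The bounded random variable
$$M=\frac1{|U|}\sum_{x\in U}\psi(\sigma(x))$$
has variance bounded below by a positive constant independent of $N$.

### 6.3 Quadratic interactions

**Lemma 12.** *Let $M_1,\dots,M_n$ be independent copies of $M$, and let*
$$\mathcal P=\sum_{i\le j}\alpha_{ij}M_iM_j+\sum_i\beta_iM_i,\qquad\alpha_{ij}\ge0 .$$
*Put $L=n^2+\sum\alpha_{ij}+\sum|\beta_i|$, and suppose $N$ exceeds a suitable fixed polynomial in $L/\varepsilon$. Using the oracle, in time polynomial in $N$ and with probability at least $1-\varepsilon$, we can estimate $\mathbb E e^{\mathcal P}$ within a factor $1\pm\varepsilon$. We can also sample, within variation distance $\varepsilon$, from the law of $(M_i)$ tilted by $e^{\mathcal P}$.*

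*Proof.* Take $n$ copies of the module, with port sets $U_1,\dots,U_n$. Choose $\ell$ so that $\omega=\xi^\ell$ is a sufficiently small inverse polynomial in $L/\varepsilon$.

For each $i\le j$, repeat the following $\lfloor\alpha_{ij}/\omega\rfloor$ times. Choose independent uniform ports in $U_i$ and $U_j$, and replace their idle copies of our wire by a single wire of length $\ell$ joining them.

For each $i$, choose a color $c$ such that $\psi(c)$ has the sign of $\beta_i$. At $\lfloor\beta_i/(\omega\psi(c))\rfloor$ independent uniform ports of $U_i$, replace the idle wire by a wire of length $\ell$ whose far end is pinned to $c$.

This uses $O(L/\omega)$ wires. If $N$ is large enough, then with high probability no port is chosen twice.

Let $\mathcal X(\sigma)$ be the sum of $\omega\psi(a)\psi(b)$ over the new wires, where $a$ and $b$ are the colors of their ends. By (4), the new wires multiply the weight of $\sigma$ by a computable constant times
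$$\exp\big(\mathcal X(\sigma)+O(L\omega+L(\zeta/\xi)^\ell)\big).$$
The error term is small, because $(\zeta/\xi)^\ell$ is a fixed positive power of $\omega$.

For a fixed $\sigma$, the quantity $\mathcal X(\sigma)$ is a sum of $O(L/\omega)$ independent terms, each of size $O(\omega)$. Its mean over the choice of ports is $\mathcal P(\sigma)+O(L\omega)$. By Hoeffding's lemma,
$$\mathbb E\big|e^{\mathcal X(\sigma)-\mathcal P(\sigma)}-1\big|=O(\sqrt{L\omega}),$$
uniformly in $\sigma$. Average this over $\sigma$ drawn from the tilted law, and apply Markov's inequality to the choice of ports. With high probability, the actual weights and the tilted weights agree up to a small relative $\ell_1$ error, after removing the computable constant.

The oracle now samples from the constructed instance and estimates its partition function. Dividing by the constant, and by the $n$-th power of the estimated partition function of the module, gives $\mathbb Ee^{\mathcal P}$. ∎

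The next lemma turns $M$ into a nearly two-valued spin. It uses no information about the law of $M$ except its variance.

**Lemma 13.** *For each $c>0$ there is a $c'>0$ with the following property. Let $M\in[-1,1]$ have variance at least $c$, and let $T$ be a large integer. Then there are $\alpha\ge0$ and $\beta$, both $O(T^2)$ in absolute value, and points $x_-,x_+$ with $x_+-x_-\ge c'$, such that the law of $M$ tilted by $e^{\alpha M^2+\beta M}$ gives probability at least $\frac12-O(1/T)$ to the $O(T^{-1/2})$-neighborhood of each of $x_-$ and $x_+$. The implied constants depend only on $c$.*

*Proof.* Round $M$ to a grid of mesh $T^{-3}$, and let $y(x)\in[-\infty,0]$ be the logarithm of the probability of the grid point $x$. Two independent copies of $M$ differ by at least $\sqrt c$ with probability at least $c/4$. So there are grid points $x_1,x_2$ with $x_2-x_1\ge6c'$ and $y(x_1),y(x_2)\ge-O(\log T)$, where $c'=\sqrt c/12$. Let $x_0$ be their midpoint, and define
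$$\Phi(\alpha)=\max\big\{\mathbb E[y(\mathsf X)+\alpha \mathsf X^2]:\ \mathsf X\text{ is grid-valued and }\mathbb E\mathsf X=x_0\big\}.$$
The slopes of $\Phi$ lie in $[0,1]$. By telescoping, some $\alpha\in\{T^2+T,T^2+2T,\dots,2T^2\}$ satisfies
$$\Phi(\alpha+T)+\Phi(\alpha-T)\le2\Phi(\alpha)+1. \tag{6}$$

The function $x\mapsto y(x)+\alpha x^2$ has a concave envelope with a supporting line at $x_0$. So there is a $\beta$ such that $G(x)=y(x)+\alpha x^2+\beta x$ attains its maximum at points $x_-\le x_0\le x_+$, and $\Phi(\alpha)=\max G-\beta x_0$. Call $x$ *near-optimal* if $G(x)\ge\max G-\sqrt T$.

If $|x-x_0|\le2c'$, then comparison with the chord from $x_1$ to $x_2$ gives
$$G(x)\le\max G-\alpha c'^2+O(\log T).$$
So no such $x$ is near-optimal. In particular $|x_\pm-x_0|>2c'$. The inequalities $G(x_+)\ge G(x_1)$ and $G(x_-)\ge G(x_2)$ then give $|\beta|=O(T^2)$.

Let $x>x_0$ be near-optimal. Let $\mathsf X$ and $\mathsf X'$ have mean $x_0$ and be supported on $\{x_-,x_+\}$ and $\{x_-,x\}$, respectively. At $\alpha$, the first attains $\Phi(\alpha)$ and the second is within $\sqrt T$ of it. Use one to bound $\Phi(\alpha+T)$ and the other to bound $\Phi(\alpha-T)$, in either order. By (6),
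$$(x_0-x_-)\,|x-x_+|=\big|\mathbb E\mathsf X'^2-\mathbb E\mathsf X^2\big|\le\frac{1+\sqrt T}{T}.$$
Thus $|x-x_+|=O(T^{-1/2})$. The same argument applies to $x<x_0$.

The tilted probability of the cell at $x$ is proportional to $e^{G(x)+O(1/T)}$. So the two neighborhoods each have probability $\Omega(T^{-3})$, and the remainder has probability $O(T^3e^{-\sqrt T})$. Changing $\beta$ by $O(\log T)$ makes the probabilities of the two neighborhoods equal, and leaves the remainder at most $T^{O(1)}e^{-\sqrt T}$. ∎

### 6.4 The reduction

Cai et al. [5, Theorem 2] proved that approximating the partition function of the antiferromagnetic Ising model with a non-zero field is #BIS-hard on bipartite graphs of maximum degree 3, throughout the tree non-uniqueness region. Fix rational parameters in that region, and reverse the spins on one side of the graph. The quantity to be estimated becomes
$$Y=\mathbb E\exp\Big(J\sum_{ij\text{ an edge}}s_is_j+\sum_ib_is_i\Big),$$
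where $s_1,\dots,s_n$ are independent fair signs, $J>0$ is a constant, and $b_i=\pm b$ for a constant $b$.

Let $\varepsilon$ be a small constant times the required accuracy divided by $n$. Build a module with $N$ a sufficiently large polynomial in $n$ and $1/\varepsilon$. Apply Lemma 13 to a rescaling of $M$, with $T=\lceil\varepsilon^{-2}\rceil$.

Changing $\alpha$ and $\beta$ by $\varepsilon$ changes probabilities by $O(\varepsilon)$. So we can search for $\alpha,\beta,x_-,x_+$ in a grid of polynomial size, testing each candidate with samples from Lemma 12. With high probability we find values for which the variable
$$\tilde s=\frac{2M-x_--x_+}{x_+-x_-}$$
is bounded by a constant and, under the tilted law, is within $O(\varepsilon)$ of each of $+1$ and $-1$ with probability $\frac12-O(\varepsilon)$.

In the formula for $Y$, replace the signs one at a time by independent tilted copies of $\tilde s$. The coefficient of each spin is bounded, so each replacement changes the expectation by a factor $1+O(\varepsilon)$. The final expectation is a computable constant times
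$$\frac{\mathbb Ee^{\mathcal P}}{\big(\mathbb Ee^{\alpha M^2+\beta M}\big)^n},$$
where $\mathcal P$ has polynomially bounded coefficients and non-negative quadratic coefficients. Lemma 12 estimates the numerator and the denominator.

The wires are fixed gadgets with rational weights, so the constants in (4) are algebraic and can be computed to the required precision. All oracle queries obey the degree bound of Lemma 11. This is the required AP-reduction. ∎

## 7 Proof of Theorem 3

A ranking matters only through the weak order it induces. A ranking that repeats an earlier weak order may be deleted. So there are only finitely many sequences to test, and by Lemma 6 we can decide whether each is unfrustrated.

Take an unfrustrated sequence and a level $t$. The quotient used in §5.3 shows that locality fails at level $t$ exactly when, for arbitrarily large $r$, there is a ladder with depths in $\{0,\dots,r\}$ and colorings $\sigma$ and $\tau\in\Omega_t$ such that:

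- $\sigma$ gains at level $t$ at the root;
- $D_1\cup\dots\cup D_{t-1}$ contains only vertices of depth $r$.

Such a ladder, together with its two colorings, is a word of length $r+1$ over a finite alphabet. Each letter describes one layer and its edges to the next. The conditions above quantify only over colorings and vertices, so they are expressible in monadic second-order logic. By Büchi's theorem [4], these words form a regular language, for which an automaton can be constructed. It is decidable whether a regular language is infinite. ∎

## References

[1] R. Briceño, A. Bulatov, V. Dalmau and B. Larose. Dismantlability, connectedness, and mixing in relational structures. arXiv:1901.04398.

[2] R. Briceño and R. Pavlov. Strong spatial mixing in homomorphism spaces. arXiv:1510.01453.

[3] G. R. Brightwell and P. Winkler. Gibbs measures and dismantlable graphs. *J. Combin. Theory Ser. B*, 78:141–166, 2000.

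[4] J. R. Büchi. Weak second-order arithmetic and finite automata. *Z. Math. Logik Grundlagen Math.*, 6:66–92, 1960.

[5] J.-Y. Cai, A. Galanis, L. A. Goldberg, H. Guo, M. Jerrum, D. Štefankovič and E. Vigoda. #BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the tree non-uniqueness region. arXiv:1311.4451.

[6] X. Chen, M. Dyer, L. A. Goldberg, M. Jerrum, P. Lu, C. McQuillan and D. Richerby. The complexity of approximating conservative counting CSPs. arXiv:1208.1783.

[7] C. Cooper, M. Dyer and A. Frieze. On Markov chains for randomly $H$-coloring a graph. *J. Algorithms*, 39:117–134, 2001.

[8] M. Dyer, L. A. Goldberg, C. Greenhill and M. Jerrum. The relative complexity of approximate counting problems. *Algorithmica*, 38:471–500, 2004.

[9] M. Dyer, M. Jerrum and E. Vigoda. Rapidly mixing Markov chains for dismantleable constraint graphs. Manuscript, 2001.

[10] T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. *SIAM J. Comput.*, 28:57–104, 1998.

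[11] J. Focke, L. A. Goldberg and S. Živný. The complexity of approximately counting retractions to square-free graphs. arXiv:1907.02319.

[12] A. Galanis, L. A. Goldberg and M. Jerrum. Approximately counting $H$-colorings is #BIS-hard. *SIAM J. Comput.*, 45:680–711, 2016.

[13] L. A. Goldberg and M. Jerrum. Approximating the partition function of the ferromagnetic Potts model. *J. ACM*, 59(5), Article 25, 2012.

[14] T. Helmuth, W. Perkins and G. Regts. Algorithmic Pirogov–Sinai theory. *Probab. Theory Related Fields*, 176:851–895, 2020.

[15] M. Jenssen, P. Keevash and W. Perkins. Algorithms for #BIS-hard problems on expander graphs. *SIAM J. Comput.*, 49:681–710, 2020.

[16] M. Jerrum, L. Valiant and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 43:169–188, 1986.

[17] R. Kotecký and D. Preiss. Cluster expansion for abstract polymer models. *Comm. Math. Phys.*, 103:491–498, 1986.

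[18] B. Larose, C. Loten and C. Tardif. A characterisation of first-order constraint satisfaction problems. *Log. Methods Comput. Sci.*, 3(4), 2007.

[19] A. Lubotzky. *Discrete Groups, Expanding Graphs and Invariant Measures.* Birkhäuser, 1994.

[20] A. Sly. Computational transition at the uniqueness threshold. In *51st Annual Symposium on Foundations of Computer Science*, pages 287–296, 2010.
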